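\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\ft}{\Rightarrow}
\newcommand{\vis}{\rightarrow_{X}}
\newcommand{\skel}{\overline{E}}
\newcommand{\depth}{\operatorname{depth}}

\title{A polynomial-time algorithm for certified reconstruction of triangle-free linear dynamic networks without faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear dynamic network has direct feedthroughs, cancellations among its paths can hide edges from reconstruction methods based on separation tests. For unidirectional triangle-free networks, Dimovska and Materassi gave an algorithm that either certifies the topology or returns a flagged lower bound. We show that the second outcome can be eliminated for large classes of graphs, whatever their transfer functions. We present an algorithm that computes a lower and an upper bound for the topology in polynomial time, with no bound on the degrees. It only requires that no edge with a direct feedthrough lie on a triangle or on a loop of length two. The two bounds coincide, and so certify the topology, whenever the graph avoids two special kinds of four-cycles. This covers all such networks with at most two parents per node, and all those whose feedthrough edges form no four-cycle. The bounds also coincide on every admissible graph when the instantaneous couplings are below an explicit threshold. Finally, some restriction is unavoidable: we exhibit two triangle-free networks with the same spectrum and different topologies, in one of which a single node has three parents and all others have at most two.
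\end{abstract}

\section{Introduction}

The topology of a network of strictly causal linear systems can be recovered from its outputs by Granger causality \citep{granger1969}. Direct feedthroughs make the problem harder. The non-causal Wiener filter links coparents as well as neighbors \citep{MS12}. The extensions of Granger causality in \citet{DM17,DM21} allow both feedthroughs and feedback loops and produce no false positives. However, they search over separating sets, and they can miss an edge whose effect is canceled by other paths. Such cancellations are usually excluded by an assumption of faithfulness \citep{SGS00}.

\citet{DM20} proposed to restrict the graph instead of the dynamics, and asked for classes of networks, as large as possible, on which exact reconstruction can be guaranteed. Their algorithm, UTF-SR, applies to unidirectional triangle-free networks. It returns either a certified skeleton or a flagged lower bound, and it runs in polynomial time when the degrees are bounded. Which outcome occurs still depends on the dynamics: the flag is already raised by a cancellation in a network with four nodes. This leaves open whether the flag reflects a limit of the method or of the data.

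Related results for static acyclic models also depend on the parameters. \citet{ZS08} showed that, under minimality, violations of faithfulness that do not involve triangles can be detected. The sparsest permutation method \citep{RU18} requires the true model to be the unique sparsest one up to equivalence. \citet{Ng21} reduce the associated search using the support of the inverse covariance, which contains the skeleton under a condition that is automatic for triangle-free graphs; see also \citet{LB14}. \citet{SAU20} give a polynomial-time approximate method based on the removal of sinks. Other methods compare conditional variances under assumptions on the noise levels \citep{PB14}, or discard coparent edges using phase properties of particular physical networks \citep{Tal20}.

In this article we replace separation tests with inequalities. If a link in the data is due to common children, its strength constrains the noise levels of those children. These noise levels are also bounded by prediction errors that can be computed from the spectrum. When the two requirements conflict, the link is a true edge. This leads to the following improvements of the main theorem of \citet{DM20}.
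\begin{itemize}
\item Under a purely graphical condition, the skeleton is recovered and certified for \emph{all} transfer functions and noise spectra. The condition does not have to be known in advance.
\item The running time is polynomial for graphs of any degree.
\item Triangles and loops of length two are allowed when their edges are strictly causal.
\end{itemize}
We also prove that no method can be exact on all triangle-free networks.

Section~\ref{sec:background} introduces the model. Section~\ref{sec:counter} contains the impossibility result. Section~\ref{sec:main} presents the algorithm and its guarantees, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary notions}\label{sec:background}

We first fix the graph terminology and then describe the networks under study.

\subsection{Graph theory concepts}

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$ without self-loops. We write $i\to j$ for $(i,j)\in E$, and call $i$ a \emph{parent} of $j$ and $j$ a \emph{child} of $i$. The \emph{descendants} of $j$ are $j$ and the nodes reachable from it by directed paths.

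\begin{dfn}[Skeleton and bounds]
Two nodes are \emph{adjacent}, or \emph{neighbors}, if one is a parent of the other. The \emph{skeleton} $\skel$ is the set of unordered pairs of adjacent nodes. Sets of pairs $L$ and $U$ with $L\subseteq\skel\subseteq U$ are a \emph{lower bound} and an \emph{upper bound} for it.
\end{dfn}

Triangles and four-cycles are always taken in the skeleton, regardless of orientation. A \emph{loop of length two} is a pair of edges $i\to j$, $j\to i$.

\subsection{Generative class of networks: Linear Dynamic Influence Models}

\begin{dfn}[Linear Dynamic Influence Model, \citealp{MS12,DM20}]
An LDIM is a pair $(H(z),e)$, where $H$ is a real-rational $n\times n$ matrix with zero diagonal and $e$ is a stationary process with diagonal real-rational power spectral density (PSD) $\Phi_e$. Its output satisfies $y=H(z)y+e$. Its \emph{causal graph} $G$ has the edge $i\to j$ exactly when $H_{ji}\neq0$.
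\end{dfn}

For a transfer function, ``$\neq 0$'' means ``not identically zero''.

\begin{dfn}[Feedthrough graph]
An edge $i\to j$ is a \emph{feedthrough edge}, written $i\ft j$, if $H_{ji}(\infty)\neq0$. These edges form the \emph{feedthrough graph} $G_0$. Parents, children, neighbors and descendants in $G_0$ are called feedthrough parents, feedthrough children, and so on.
\end{dfn}

Throughout, the network is causal, stable and free of algebraic loops. Precisely, $H$ and $(I-H)^{-1}$ are proper with all poles in the open unit disc, $G_0$ is acyclic, and $\Phi_e$ is finite and positive definite on the unit circle. The graph $G$ may contain feedback loops.

\begin{dfn}[Feedthrough-triangle-free LDIMs]
An LDIM is \emph{feedthrough-triangle-free} (FTF) if no feedthrough edge lies on a triangle or on a loop of length two of $G$.
\end{dfn}

The unidirectional triangle-free LDIMs of \citet{DM20} have no triangles and no loops of length two at all, so they are FTF. Every strictly causal LDIM is FTF as well.

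\section*{Network Skeleton Reconstruction Problem}

Given the exact PSD $\Phi_y$ of an LDIM that is known only to be FTF, find its skeleton and certify the answer.

\section{Counterexample for exact reconstruction of all triangle-free networks}\label{sec:counter}

The ambiguous spectrum constructed in \citet{DM20} relies on a triangle. We show that ambiguity persists when triangles are excluded.

\begin{prop}\label{prop:counter}
There are two acyclic triangle-free LDIMs $\mathcal G_1$ and $\mathcal G_2$, each with nine nodes and fourteen edges, that have the same PSD and different skeletons. In $\mathcal G_1$ one node has three parents and all other nodes have at most two. The pair can be chosen to be static. It can also be chosen so that every node of $\mathcal G_1$ has at most two feedthrough parents.
\end{prop}

\begin{proof}
Take white noises and the following static dynamics.
\[
\renewcommand{\arraystretch}{1.2}
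\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{\mathcal G_1}&\multicolumn{2}{c}{\mathcal G_2}\\
j&(Hy)_j&\Phi_{e_j}&(Hy)_j&\Phi_{e_j}\\\hline
1&0&1&0&1\\
2&0&1&\frac14(-3y_1+y_4+y_5+y_6)&\frac14\\
3&\frac52y_4&\frac12&\frac14(-y_1+5y_4+y_5-y_6)&\frac14\\
4&2y_1+y_2&1&\frac12y_8&\frac15\\
5&y_1+y_2+y_3&1&\frac12y_7&1\\
6&y_2-y_3&1&\frac12y_9&5\\
7&3y_4+y_5&2&6y_4&4\\
8&y_4-\frac25y_6&\frac25&-\frac45y_6&\frac45\\
9&y_6-5y_1&10&-10y_1&20
\end{array}
\]
The graphs have the topological orders $(1,2,4,3,5,6,7,8,9)$ and $(1,9,6,8,4,7,5,2,3)$. Both skeletons contain the six edges between $\{2,3\}$ and $\{4,5,6\}$, and the path through $5,7,4,8,6,9,1$. The first also contains $\{1,4\}$ and $\{1,5\}$, while the second contains $\{1,2\}$ and $\{1,3\}$. Without node $1$, both are bipartite with $\{4,5,6\}$ as one side. The neighbors of node $1$ are $\{4,5,9\}$ and $\{2,3,9\}$ respectively, and they are pairwise non-adjacent. Hence there are no triangles.

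The inverse covariance of each model is the matrix of the quadratic form $\sum_j(y_j-(Hy)_j)^2/\Phi_{e_j}$. For $\mathcal G_1$, the terms $j=1,\dots,6$ add up to
\begin{align*}
&6y_1^2+4y_2^2+4y_3^2+\tfrac{27}{2}y_4^2+y_5^2+y_6^2+2y_1(3y_2+y_3-2y_4-y_5)\\
&\qquad-2y_2(y_4+y_5+y_6)-2y_3(5y_4+y_5-y_6)\\
&=y_1^2+\tfrac14(4y_2+3y_1-y_4-y_5-y_6)^2+\tfrac14(4y_3+y_1-5y_4-y_5+y_6)^2\\
&\qquad+\tfrac12(y_5-3y_4)^2+\tfrac52\left(y_4+\tfrac25y_6\right)^2+\tfrac1{10}(y_6+5y_1)^2 .
\end{align*}
The first three squares on the right are the terms $j=1,2,3$ of $\mathcal G_2$. Pair the last three with the terms $j=7,8,9$ of $\mathcal G_1$, and apply
\[
(\alpha-\beta)^2+(\gamma-\alpha-\beta)^2=2\left(\alpha-\tfrac12\gamma\right)^2+\tfrac12(\gamma-2\beta)^2
\]
with $(\alpha,\beta,\gamma)=(y_5,3y_4,y_7)$, $(y_4,-\frac25y_6,y_8)$ and $(y_6,-5y_1,y_9)$. This gives the remaining six terms of $\mathcal G_2$, so the PSDs agree.

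For the last claim, replace $y_1$ by $z^{-1}y_1$ throughout the table. In both models $(z^{-1}y_1,y_2,\dots,y_9)$ is then white with the same covariance as before, so the PSDs still agree. The edges leaving node $1$ are now strictly causal.
\end{proof}

Thus any correct method must withhold its certificate on some triangle-free networks. In the next section we isolate graphical patterns without which this never has to happen.

\section{Main Results}\label{sec:main}

We use the canonical spectral factorization \citep{KSH00}. A real-rational PSD that is finite and positive definite on the unit circle can be written in exactly one way as $\Phi_y=W\Sigma W^*$, where $\Sigma$ is constant and positive definite, $W$ and $W^{-1}$ are proper and stable, and $W(\infty)=I$. The use of the innovation covariance $\Sigma$ to study instantaneous effects goes back at least to \citet{SG97}. Our algorithm works with
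\[
M(z)=\Sigma^{-1}W(z)^{-1},\qquad K=M(\infty)=\Sigma^{-1},
\]
and with the prediction error variances
\[
v(j\mid Z)=\Sigma_{jj}-\Sigma_{jZ}\Sigma_{ZZ}^{-1}\Sigma_{Zj},\qquad j\notin Z .
\]

To relate these quantities to the network, write $\Phi_e=FF^*$ with $F$ diagonal and with $F$ and $F^{-1}$ proper and stable. Put
\[
A=F^{-1}(I-H),\qquad a=A(\infty),\qquad d_j=a_{jj}^2>0 .
\]
Uniqueness of the factorization gives $W=A^{-1}a$ and $\Sigma=a^{-1}a^{-T}$. Therefore
\begin{equation}\label{eq:MK}
M=a^TA,\qquad K=a^Ta .
\end{equation}
We regard $\Sigma$ as the covariance of $x=a^{-1}\varepsilon$, where $\varepsilon$ has identity covariance. Then $v(j\mid Z)$ is the error variance of the best linear estimate of $x_j$ from $x_Z$.

The letter $X$ will stand for either $K$ or $M$. We write $i\vis j$, and speak of an \emph{$X$-edge}, to mean $i\ft j$ if $X=K$ and $i\to j$ if $X=M$. In both cases a feedthrough edge is an $X$-edge, and $K_{ji}\ne0$ implies $X_{ji}\neq0$. The following lemma is a causal counterpart of the decomposition of the Wiener filter in \citet{MS12} and of the moral graph lemma in \citet{DM20}.

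\begin{lem}[Structure of the spectral factor]\label{lem:structure}
For an FTF LDIM and $i\neq j$, the following hold.
\begin{enumerate}
\item[(i)] If $i\vis j$, then $X_{ji}\neq0$. If $i\ft j$, then $K_{ji}^2/d_j=a_{ji}^2$.
\item[(ii)] If $i$ and $j$ are adjacent, then $K_{ij}\neq0$ if and only if they are feedthrough neighbors.
\item[(iii)] If $i$ and $j$ are not adjacent, then
\begin{equation}\label{eq:coparent}
X_{ji}=\sum_{c:\ j\ft c,\ i\vis c}\frac{K_{cj}X_{ci}}{d_c}.
\end{equation}
\item[(iv)] If $Z$ contains no feedthrough descendant of $j$, then $v(j\mid Z)\geq1/d_j$. In particular, $\Sigma_{jj}\ge 1/d_j$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:MK},
\[
M_{ji}=a_{jj}A_{ji}+a_{ij}A_{ii}+\sum_{c\neq i,j}a_{cj}A_{ci}.
\]
A nonzero term of the sum requires $j\ft c$ and $i\to c$. If $i$ and $j$ are adjacent, this would place a feedthrough edge on a triangle, so the sum vanishes. If $i\to j$, then also $a_{ij}=0$, since $j\ft i$ would lie on a loop of length two. Hence $M_{ji}=a_{jj}A_{ji}$ and $K_{ji}=a_{jj}a_{ji}$ whenever $i\to j$. This proves (i) and (ii). If $i$ and $j$ are not adjacent, only the sum remains, and substituting these formulas into it gives (iii).

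For (iv), let $Z'\supseteq Z$ consist of all nodes that are not feedthrough descendants of $j$. We have $a_{jj}x_j=\varepsilon_j-\sum_{p\ft j}a_{jp}x_p$. Every such $p$ is in $Z'$, and $\varepsilon_j$ is uncorrelated with $x_{Z'}$. Thus $v(j\mid Z)\ge v(j\mid Z')=1/d_j$.
\end{proof}

The algorithm maintains a lower bound $L$ and an upper bound $U$. For the current $U$, define
\[
N(j)=\{c:\ \{c,j\}\in U,\ K_{cj}\neq0\}.
\]
We say that $c$ is \emph{pinned to} $j$ if there is $c'\neq c$ such that
\[
K_{cc'}\neq0,\qquad\{c,c'\}\notin U,\qquad N(c)\cap N(c')=\{j\}.
\]
As we will see, this forces $c\ft j$. It is a form of the usual orientation rule for colliders \citep{SGS00}. The candidates for the common children in \eqref{eq:coparent} are
\[
C_X(j,i)=\{c\in N(j):\ \{c,i\}\in U,\ X_{ci}\neq0,\ c\text{ is not pinned to }j\}.
\]

We use three rules. The first one removes a pair that would close a forbidden triangle, which is the principle behind the certificate of \citet{DM20}.
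\begin{itemize}
\item[\tt R1] If $\{u,w\}\in U$, $\{u,m\}\in L$, $\{w,m\}\in L$ and $K_{um}\neq0$, remove $\{u,w\}$ from $U$.
\end{itemize}
The other two rules confirm edges. They apply to any $X\in\{K,M\}$ and any ordered pair $(j,i)$ with $\{i,j\}\in U\setminus L$ and $X_{ji}\neq0$. Write $C=C_X(j,i)$.
\begin{itemize}
\item[\tt R2] Let $Z$ consist of $C$ and of all $p\in\bigcup_{c\in C}N(c)$, $p\neq j$, for which $K_{jp}\neq0$ or $|N(j)\cap N(p)|\geq2$. Add $\{i,j\}$ to $L$ if there are no real numbers $(s_c)_{c\in C}$ with
\begin{equation}\label{eq:R2}
X_{ji}=\sum_{c\in C}s_cK_{cj}X_{ci},\qquad0\leq s_c\leq\Sigma_{cc},\qquad\sum_{c\in C}s_cK_{cj}^2<\frac1{v(j\mid Z)}.
\end{equation}
In particular, the pair is added if $C=\emptyset$.
\item[\tt R3] Suppose that $C=\{c\}$. Put $B=\{i\}$ if $X=K$ and $B=\emptyset$ if $X=M$, and let
\[
\Lambda=\{l\in N(c)\setminus\{i\}:\ X_{li}\neq0,\ C_X(l,i)\subseteq\{c\},\ C_K(l,c)\subseteq\{i\}\}.
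\]
Add $\{i,j\}$ to $L$ if there is no real number $s$ with
\begin{equation}\label{eq:R3}
X_{li}=sK_{cl}X_{ci}\quad\text{for all }l\in\Lambda,\qquad0\leq s\leq v(c\mid\Lambda\cup B).
\end{equation}
\end{itemize}
For $X=M$ the equalities are identities between rational functions.

\begin{lem}[Validity of the rules]\label{lem:valid}
For an FTF LDIM, each of {\tt R1}, {\tt R2} and {\tt R3} preserves the inclusions $L\subseteq\skel\subseteq U$.
\end{lem}

\begin{proof}
In {\tt R1}, the nodes $u$ and $m$ are feedthrough neighbors by Lemma~\ref{lem:structure}(ii). Hence $u$ and $w$ are not adjacent.

The set $N(j)$ contains all feedthrough neighbors of $j$. If $c$ is pinned to $j$ through $c'$, then by \eqref{eq:coparent} the nodes $c$ and $c'$ have a common feedthrough child. This child lies in $N(c)\cap N(c')$, so $c\ft j$. A feedthrough child of $j$ is therefore never pinned to $j$. With Lemma~\ref{lem:structure}(i), this shows that for all $i\neq j$,
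\begin{equation}\label{eq:cand}
\{c:\ j\ft c,\ i\vis c\}\subseteq C_X(j,i).
\end{equation}
Now let $i$ and $j$ be non-adjacent with $X_{ji}\neq0$, and call the left side of \eqref{eq:cand} $C^*$. By \eqref{eq:coparent}, $C^*\neq\emptyset$. We must show that neither {\tt R2} nor {\tt R3} adds $\{i,j\}$ to $L$.

\emph{Rule {\tt R2}.} Set $s_c=1/d_c$ on $C^*$ and $s_c=0$ elsewhere. The first two conditions in \eqref{eq:R2} follow from Lemma~\ref{lem:structure}(iii) and (iv).

Let $c\in C^*$, and let $p\neq j$ be a feedthrough parent of $c$. Then $p\in N(c)$, and $p$ is not adjacent to $j$. By \eqref{eq:coparent}, either $K_{jp}\neq0$ or $j$ and $p$ have at least two common feedthrough children. In both cases $p\in Z$.

By the Schur complement formula, $1/v(j\mid Z)$ is the minimum of $\mu^TK\mu=\|a\mu\|^2$ over all $\mu\in\mathbb R^n$ with $\mu_j=1$ and $\mu_Z=0$. Let $\mu$ be the minimizer. For $c\in C^*$, it vanishes at $c$ and at all feedthrough parents of $c$ other than $j$. Hence $(a\mu)_c=a_{cj}$. Let $m$ be the first node with $\mu_m\neq0$ in a topological order of $G_0$. Then $m\notin C^*$ and $(a\mu)_m=a_{mm}\mu_m\neq0$. Consequently
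\[
\frac1{v(j\mid Z)}>\sum_{c\in C^*}a_{cj}^2=\sum_{c\in C}s_cK_{cj}^2,
\]
and \eqref{eq:R2} has a solution.

\emph{Rule {\tt R3}.} Here $C^*=\{c\}$, so $i\vis c$. Let $l\in\Lambda$. Suppose that $l$ and $c$ are not adjacent. Since $K_{lc}\neq0$, they have a common feedthrough child, which by \eqref{eq:cand} lies in $C_K(l,c)\subseteq\{i\}$. Then $c\ft i$ and $i\to c$, which is forbidden. So $l$ and $c$ are adjacent, and by Lemma~\ref{lem:structure}(ii) they are feedthrough neighbors.

It follows that $l$ and $i$ are not adjacent. Since $X_{li}\neq0$ and $C_X(l,i)\subseteq\{c\}$, equations \eqref{eq:coparent} and \eqref{eq:cand} give $l\ft c$ and $X_{li}=K_{cl}X_{ci}/d_c$. Thus $\Lambda\cup B$ consists of feedthrough parents of $c$. By Lemma~\ref{lem:structure}(iv), $s=1/d_c$ solves \eqref{eq:R3}.
\end{proof}

Next we describe the only patterns that can stop the rules from deciding every pair.

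\begin{dfn}[Hubs and critical squares]
A \emph{hub} is a node with at least three parents, at least two of which are feedthrough parents. A four-cycle $(j,c,p,c')$ in the skeleton of $G_0$ is a \emph{critical square} if $j$ is a hub, $c\ft j$, and one of the following holds:
\begin{enumerate}
\item[(S1)] $p$ is a feedthrough descendant of $j$;
\item[(S2)] $c'\ft j$, and some two parents of $j$ have a common child other than $j$ in $G$.
\end{enumerate}
\end{dfn}

We measure the strength of the instantaneous couplings by
\[
\kappa=\max_j\sum_{c\neq j}\sqrt{\Sigma_{jj}\Sigma_{cc}}\;|K_{cj}| .
\]
This number is computed from the PSD. It is unaffected by the units of the signals and by the strictly causal part of $H$. For fixed noise spectra, it tends to zero with $H(\infty)$.

\begin{thm}\label{thm:main}
Consider an FTF LDIM, and let $L_0$ be a lower bound for its skeleton, possibly empty. Start from
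\[
L=L_0,\qquad U=\{\{i,j\}:\ i\neq j,\ M_{ji}\neq0\},
\]
and apply {\tt R1}, {\tt R2} and {\tt R3} in any order until none of them makes a change. Then $L\subseteq\skel\subseteq U$. Moreover, $L=U=\skel$ in each of the following cases:
\begin{enumerate}
\item[(a)] the graph has no critical square, whatever the transfer functions and the noise spectra;
\item[(b)] $\kappa<1/2$, whatever the graph;
\item[(c)] $L_0=\skel$.
\end{enumerate}
The procedure solves $O(n^4)$ linear programs, each with at most $n$ variables and $O(n+\nu)$ constraints, where $\nu$ is the order of a given state-space realization of $M$.
\end{thm}

\begin{proof}
The initial $U$ is an upper bound by Lemma~\ref{lem:structure}(i), so the inclusions follow from Lemma~\ref{lem:valid}. Each change removes a pair from $U\setminus L$. There are thus $O(n^2)$ changes, and each is found after $O(n^2)$ tests. By the Cayley--Hamilton theorem, a real linear combination of entries of $M$ vanishes if and only if its first $\nu+1$ Markov parameters vanish. Hence \eqref{eq:R2} and \eqref{eq:R3} are linear systems of the stated size. The strict inequality in \eqref{eq:R2} is decided by minimizing its left side.

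From now on, $L$ and $U$ are the final sets. It suffices to prove that $L=\skel$. Indeed, if a non-adjacent pair remained in $U$, then \eqref{eq:coparent} would provide a common child reached by a feedthrough edge, and {\tt R1} would remove the pair. In particular, (c) holds.

For (a) and (b), suppose that some edge is \emph{unconfirmed}, meaning that its pair is not in $L$. Put $X=K$ if some feedthrough edge is unconfirmed, and $X=M$ otherwise. In both cases there is an unconfirmed $X$-edge. Since no rule makes a change, the following facts hold.
\begin{enumerate}
\item[(F1)] If $\{u,w\}\in U$, $u\ft m$ and $w\to m$, then at least one of these two edges is unconfirmed.
\item[(F2)] If $X=M$, then $N(u)$ is the set of feedthrough neighbors of $u$, for every $u$.
\item[(F3)] If $i\vis j$ is unconfirmed, then \eqref{eq:R2} has a solution, and so $C_X(j,i)\neq\emptyset$. If $C_X(j,i)$ is a singleton, then \eqref{eq:R3} has a solution too.
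\end{enumerate}
Here (F2) follows from (F1) and Lemma~\ref{lem:structure}(ii) and (iii), because all feedthrough edges are confirmed when $X=M$.

\medskip\noindent\emph{Proof of (a).}
Let $\depth(l)$ be the length of the longest directed path of $G_0$ that ends at $l$. Choose an unconfirmed edge $i\vis j$ with $\depth(j)$ as large as possible, and put $C=C_X(j,i)$. Call a node $l$ \emph{deep} if $\depth(l)\geq\depth(j)$.

\smallskip\noindent\emph{Step 1: candidates at deep nodes.}
Let $l$ be deep. We claim that
\begin{equation}\label{eq:deep}
\text{if }\{l,w\}\in U\text{ and }X_{lw}\neq0,\text{ then $l$ and $w$ are adjacent.}
\end{equation}
Otherwise \eqref{eq:coparent} gives $m$ with $l\ft m$ and $w\vis m$. Since $\depth(m)>\depth(j)$, both edges are confirmed, which contradicts (F1). In particular, $N(l)$ is the set of feedthrough neighbors of $l$.

Moreover,
\begin{equation}\label{eq:parents}
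\text{if }w\to l,\text{ then }C_K(l,w)\subseteq C_X(l,w)\subseteq\{c\neq w:\ c\ft l\}.
\end{equation}
Indeed, any $c\in C_X(l,w)$ is a feedthrough neighbor of $l$. If $l\ft c$, then $c$ is deep, and by \eqref{eq:deep} it is adjacent to $w$. The edge $l\ft c$ would then lie on a triangle.

Thus every $c\in C$ is a feedthrough parent of $j$, and consequently is not adjacent to $i$.

\smallskip\noindent\emph{Step 2: $j$ is not a hub.}
Suppose that it is, and let $c\in C$. We first show that no $m\neq j$ satisfies $c\ft m$ and $i\vis m$.

If $X=K$, such an $m$ gives a critical square $(j,c,m,i)$ of type (S2). If $X=M$ and such an $m$ exists, choose a feedthrough parent $c'\neq c$ of $j$. The nodes $c$ and $c'$ are not adjacent. Their only common feedthrough neighbor is $j$, since a second one would give a critical square of type (S2). Hence $K_{cc'}\neq0$ by \eqref{eq:coparent}. By (F2), $\{c,c'\}\notin U$ and $N(c)\cap N(c')=\{j\}$. So $c$ is pinned to $j$, which contradicts $c\in C$.

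Equation \eqref{eq:coparent} now gives $X_{ci}=K_{jc}X_{ji}/d_j$ for every $c\in C$. Substituting this into the equality in \eqref{eq:R2} and dividing by $X_{ji}$, we get $\sum_{c}s_cK_{cj}^2=d_j$. The last condition in \eqref{eq:R2} becomes $v(j\mid Z)<1/d_j$. By Lemma~\ref{lem:structure}(iv), $Z$ contains a feedthrough descendant $p$ of $j$.

We have $p\neq j$, and $p\notin C$ because $G_0$ is acyclic. Hence $p\in N(c)$ for some $c\in C$. Since $p$ is deep, it is a feedthrough neighbor of $c$, and so it is not adjacent to $j$. If $K_{jp}\neq0$, then $j$ and $p$ have a common feedthrough child $c'$, and $c'\neq c$. Otherwise, by the definition of $Z$, there is $c'\neq c$ in $N(j)\cap N(p)$. By Step~1 it is a feedthrough neighbor of both $j$ and $p$. In either case $(j,c,p,c')$ is a critical square of type (S1), a contradiction.

This argument applies to any choice of $i\vis j$ with maximal depth. So no deep hub has an unconfirmed incoming $X$-edge.

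\smallskip\noindent\emph{Step 3: the remaining case.}
If a node that is not a hub has distinct parents $c$ and $i$, with $c$ a feedthrough parent, then all its feedthrough parents lie in $\{c,i\}$. Hence $C=\{c\}$ is a singleton. With $B$ as in {\tt R3}, the set of feedthrough parents of $j$ is $\{c\}\cup B$. Here we use that, for $X=M$, the unconfirmed edge $i\to j$ is strictly causal. Let
\[
\Lambda_0=\{l:\ c\ft l,\ i\vis l\},\qquad\theta=\sum_{l\in\Lambda_0}\frac{K_{lc}^2}{d_l}=\sum_{l\in\Lambda_0}a_{lc}^2 .
\]
Since $j\in\Lambda_0$, we have $\theta>0$.

Let $l\in\Lambda_0$. Its feedthrough parents include those of $j$, so $l$ is deep. Since $\{c,i\}\in U$, fact (F1) shows that $l$ has an unconfirmed incoming $X$-edge. By Step~2, $l$ is not a hub. If $X=M$, the unconfirmed edge given by (F1) must be $i\to l$, which is therefore strictly causal. In both cases the set of feedthrough parents of $l$ is exactly $\{c\}\cup B$. Now \eqref{eq:parents} gives $\Lambda_0\subseteq\Lambda$.

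Let $s$ solve \eqref{eq:R3}. By \eqref{eq:coparent},
\[
X_{ci}=\sum_{l\in\Lambda_0}\frac{K_{lc}X_{li}}{d_l}=s\,\theta\,X_{ci},
\]
so $s=1/\theta$. On the other hand, observing $x_B$ and $x_{\Lambda_0}$ is equivalent to observing $x_B$ and the variables
\[
a_{ll}x_l+\sum_{b\in B}a_{lb}x_b=-a_{lc}x_c+\varepsilon_l,\qquad l\in\Lambda_0 .
\]
These $\varepsilon_l$ have unit variance and are uncorrelated with each other, with $x_c$ and with $x_B$. The information form of the least-squares update gives
\[
\frac1{v(c\mid\Lambda_0\cup B)}=\frac1{v(c\mid B)}+\theta>\theta .
\]
Therefore $s\leq v(c\mid\Lambda\cup B)\leq v(c\mid\Lambda_0\cup B)<1/\theta$. This contradiction proves (a).

\medskip\noindent\emph{Proof of (b).}
Put
\[
k_{uw}=\sqrt{\Sigma_{uu}\Sigma_{ww}}\,|K_{uw}|,\qquad\xi_{uw}=\sqrt{\Sigma_{uu}\Sigma_{ww}}\,\max_{|z|=1}|X_{uw}(z)|.
\]
Choose an unconfirmed edge $i\vis j$ for which $\eta=\xi_{ji}>0$ is largest, and put $C=C_X(j,i)$. From \eqref{eq:R2}, and from Lemma~\ref{lem:structure}(iii) and (iv), we obtain
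\begin{equation}\label{eq:small}
\eta\leq\sum_{c\in C}k_{cj}\,\xi_{ci},\qquad\xi_{uw}\leq\sum_{m:\ u\ft m,\ w\vis m}k_{mu}\,\xi_{mw}\quad\text{for non-adjacent }u\neq w.
\end{equation}

Suppose that $X=K$, so that $\xi=k$. Let $\{u,w\}\in U$ be non-adjacent. In each term of the second sum, one factor is at most $\eta$ by (F1). That term is thus at most $\eta(k_{mu}+k_{mw})$, and so $k_{uw}\leq2\kappa\eta$. For $c\in C$, the pairs $\{c,j\}$ and $\{c,i\}$ are in $U$, and at least one of them is non-adjacent because $i\ft j$. Hence $k_{cj}k_{ci}\leq2\kappa\eta(k_{cj}+k_{ci})$. Summing over $c$ gives $\eta\leq4\kappa^2\eta<\eta$, a contradiction.

Suppose that $X=M$. By (F2), each $c\in C$ is a feedthrough neighbor of $j$, so it is not adjacent to $i$. If $c\ft m$ and $i\to m$, then $i\to m$ is unconfirmed by (F1), so $\xi_{mi}\leq\eta$. Now \eqref{eq:small} gives $\xi_{ci}\leq\kappa\eta$ and $\eta\leq\kappa^2\eta<\eta$, again a contradiction.
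\end{proof}

Condition (a) holds for several classes that are easy to recognize.

\begin{cor}\label{cor:classes}
Suppose that an FTF LDIM satisfies one of the following conditions:
\begin{enumerate}
\item every node has at most two parents or at most one feedthrough parent;
\item the skeleton of $G_0$ has no four-cycle;
\item no two nodes have two common children, and the nodes can be arranged in layers so that each feedthrough edge goes from one layer to the next.
\end{enumerate}
Then the rules, started from $L_0=\emptyset$, end with $L=U=\skel$. Every FTF LDIM with the same PSD has the same skeleton, whether or not it satisfies these conditions.
\end{cor}

\begin{proof}
In the first case there are no hubs, and in the second there are no four-cycles in $G_0$. In the third case (S2) is excluded directly, while (S1) would make $p$ a feedthrough neighbor of $c$ at least two layers after it. So Theorem~\ref{thm:main}(a) applies. The rules use only the PSD, so their output bounds the skeleton of every FTF LDIM with that PSD.
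\end{proof}

The thresholds in the first two conditions are optimal. By Proposition~\ref{prop:counter}, uniqueness fails if ``two parents'' is replaced by ``three parents'', if ``one feedthrough parent'' is replaced by ``two'', or if four-cycles are allowed. The third class contains the directed grids of every dimension.

The complete procedure is as follows.

\begin{framed}
\noindent\textbf{Variance-Bound Skeleton Reconstruction (VB-SR)}
\begin{itemize}
\item[\tt 1.] Factor $\Phi_y=W\Sigma W^*$, and compute $M=\Sigma^{-1}W^{-1}$ and $K=\Sigma^{-1}$.
\item[\tt 2.] Let $U$ be the set of pairs $\{i,j\}$ with $M_{ji}\neq0$ or $M_{ij}\neq0$. Let $L$ be empty, or equal to a known lower bound.
\item[\tt 3.] Apply {\tt R1}, {\tt R2} and {\tt R3} until nothing changes.
\begin{itemize}
\item[\tt 3.1] If $L=U$, return this set as the certified skeleton.
\item[\tt 3.2] Otherwise, return $L$ as certified edges, the pairs outside $U$ as certified non-edges, and $U\setminus L$ as undecided.
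\end{itemize}
\end{itemize}
\end{framed}

VB-SR can be started from the lower bound produced by UTF-SR or by the method of \citet{DM17}. By Theorem~\ref{thm:main}(c), it then issues a certificate whenever that bound is exact, so no certificate of UTF-SR is lost. Cases (a) and (b) need no such input.

\section{Examples}\label{sec:examples}

The first two examples are networks that UTF-SR flags and VB-SR certifies. The third has feedback and lies outside the class of \citet{DM20}. The last one returns to Section~\ref{sec:counter}.

\begin{example}
Consider the static network with $\Phi_e=I$, $H_{14}=H_{21}=H_{32}=2$ and $H_{34}=-8$. \citet{DM20} show that UTF-SR loses the edge $\{3,4\}$. Here
\[
K_{14}=K_{12}=K_{23}=-2,\quad K_{34}=8,\quad K_{24}=-16,\quad K_{13}=0,\quad K_{33}=1,
\]
so $U$ initially consists of the four edges and the pair $\{2,4\}$.

For $(j,i)=(3,4)$ we have $C=\{2\}$, $Z=\{1,2,4\}$ and $1/v(3\mid Z)=1$. The equality in \eqref{eq:R2} forces $s_2=1/4$. Then $s_2K_{23}^2=1$, so the strict inequality fails and {\tt R2} confirms $\{3,4\}$. For $(j,i)=(3,2)$ we find $s_4=1/64$ and $s_4K_{43}^2=1$, which confirms $\{2,3\}$. Rule {\tt R1} removes $\{2,4\}$. The two remaining pairs have no candidates and are confirmed.
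\end{example}

\begin{example}\label{ex:star}
Let $\Phi_e=I$, $y_i=e_i$ for $i\le3$, and $y_4=y_1+y_2+y_3+e_4$. UTF-SR issues a certificate only if it removes exactly one edge from each triangle of its estimate of the moral graph. It removes all three edges of the triangle $\{1,2,3\}$, so it raises its flag. None of these removals is a false negative. The last assertion of the theorem in \citet{DM20} must therefore be restricted to triangles containing a single coparent edge.

The same happens at any node with three parents. Hence, when its first step returns the full moral graph, UTF-SR can only certify networks with at most two parents per node. Corollary~\ref{cor:classes} covers all of these.

In the present network, $K_{4i}=-1$ and $K_{ic}=1$ for distinct $i,c\leq3$. For $(j,i)=(4,1)$, system \eqref{eq:R2} requires both $s_2+s_3=1$ and $s_2+s_3<1$. So {\tt R2} confirms $\{1,4\}$, and by symmetry the other two edges. Rule {\tt R1} completes the certificate.
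\end{example}

\begin{example}
Add to Example~\ref{ex:star} the nodes $5,6,7$ and the strictly causal edges
\[
4\to5,\quad5\to6,\quad6\to5,\quad5\to7,\quad6\to7,\quad7\to1 .
\]
The graph has a triangle, a loop of length two, and feedback through the edge $1\ft4$. It is FTF and $G_0$ is a forest. By Corollary~\ref{cor:classes}, VB-SR certifies its skeleton for every admissible choice of the transfer functions and the noise spectra.
\end{example}

\begin{example}
In the network $\mathcal G_1$ of Proposition~\ref{prop:counter}, the only hub is node $5$. The cycle $(5,2,6,3)$ is a critical square of type (S2), and there is none of type (S1). So the exclusion of (S2) cannot be dropped from Theorem~\ref{thm:main}(a). Started from $L_0=\emptyset$, VB-SR returns bounds that are valid for both $\mathcal G_1$ and $\mathcal G_2$. It therefore leaves $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{1,5\}$ undecided, as any correct method must.
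\end{example}

\section{Conclusions}\label{sec:conclusion}

Triangle-freeness alone does not determine the skeleton of a linear dynamic network from its spectrum. However, an ambiguity requires both a critical square and sufficiently strong instantaneous couplings. If either is absent, a polynomial number of linear feasibility tests recovers and certifies the skeleton, regardless of path cancellations, feedback loops and node degrees. In the remaining cases the same tests give valid lower and upper bounds.

These conditions are sufficient, and they do not characterize all identifiable networks. In particular, we do not know whether critical squares of type (S1) alone can produce an ambiguous spectrum. As in \citet{DM20}, the results assume exact knowledge of the PSD.

\end{document}
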